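# When No Record Is Far Enough: Limits of Local Redaction on Unbounded Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a fixed finite ergodic Markov chain, data-dependent local redaction improves the utility of a plain redaction window by only $O(1/n)$. We show that on unbounded alphabets the improvement can be from 0 to 1. The data form a stationary, irreducible, aperiodic Markov chain on a countable alphabet, and the secret is whether one record lies in a given finite set. For every privacy budget $0<\epsilon<\infty$, the fraction of records that can be released in every long stretch of a stream has supremum 1 if the chain is geometrically ergodic, and is 0 otherwise. For finite datasets and regularly varying hitting-time tails, we bound the asymptotic utility of all local redaction mechanisms in closed form. The bound is tight under a regularity condition that covers birth–death and renewal models.

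## I. Introduction

Users hold the records of a Markov chain, and one of them requires privacy. Every user sees only their own record and either publishes or erases it. Maßny, Bitar, Ye, and El Rouayheb [1] found a *medium region* of records that are safe to publish for some values but not for others. Their Three-Region (3R) mechanisms exploit it by letting the erasure decision depend on the value. Our question is: *how much can such data-dependent decisions gain, and what limits them?*

For a fixed finite ergodic chain and a fixed budget, erasing a bounded window around the private record already suffices. The gain in the released fraction of $n$ records is therefore $O(1/n)$. Queue lengths, waiting times, and positions, however, have no natural upper bound. An extreme value can expose the secret from any distance, so that almost every record belongs to the medium region.

Erasing the extreme values is the natural response, but a long run of erasures then becomes evidence about the secret. We show that the tail of the chain's return times decides whether such runs can be disguised.

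### A. Related Work

The closest works are [1] and its sequel [2]. The latter expresses the optimal local mechanism for binary Markov chains through a Markov decision process and leaves nonbinary alphabets open. Both use a pufferfish, or inferential, privacy criterion [3], [4], and the redaction window derives from the Markov quilts of [5]. Sequential mechanisms, which see more than one record, attain perfect privacy on finite ergodic chains with a bounded expected number of erasures [6], [7]. Perturbation mechanisms are studied under other criteria in [8] for binary chains and in [9] for Gaussian processes.

From [1] we take the idea of occasionally erasing harmless values as cover. Our periodic pauses resemble the rare-stretch strategies used for polymer models [10]. The heavy-tailed analysis follows the principle of a single big jump [11].

### B. Contributions

For countable ergodic chains and a secret indicating whether one record lies in a finite set, we prove the following.

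- The release rate sustainable on a stream obeys a zero–one law governed by geometric ergodicity. For stable birth–death queues, data-dependence raises it from 0 to 1. The same gap holds for the sign of a Gauss–Markov record.
- For regularly varying tails, we give a converse for all local redaction mechanisms on finite datasets. We match it asymptotically under an entrance condition.
- For binary renewal records with such tails, the same formula is optimal even among local perturbation mechanisms, with utility measured in total variation.

## II. Problem Setting

*Notation:* Intervals consist of integers. We write $f\sim g$ if $f/g\to1$, and round down non-integer arguments of sequences.

*Problem setting:* Let $(X_t)_{t\in\mathbb Z}$ be a stationary, irreducible, aperiodic Markov chain on a countable alphabet $\mathcal X$, with transition matrix $P$ and stationary law $\pi$. The secret is
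$$S\triangleq\mathbb 1(X_0\in\mathcal F),$$
where $\mathcal F$ is finite and $\mu\triangleq\pi(\mathcal F)\in(0,1)$. For binary alphabets this is the setting of [1]. We protect a feature of $X_0$ because protecting all of it can preclude any release: for a walk with bounded steps, each released value excludes infinitely many values of $X_0$.

A *local redaction mechanism* outputs $Y_t=\perp$ with probability $q_t(X_t)$ and $Y_t=X_t$ otherwise, using independent randomness for each $t$. It is *data-independent* if every function $q_t$ is constant.

*Definitions:* Throughout, $0<\epsilon<\infty$.

**Definition 1 (Privacy).** A mechanism is $\epsilon$-private if $\Pr(O\mid S=s)\le e^\epsilon\Pr(O\mid S=1-s)$ for $s\in\{0,1\}$ and every event $O$ determined by finitely many outputs.

By Bayes' rule, this means that every such event of positive probability satisfies
$$\mu(1-\theta)\le\Pr(S=1\mid O)\le\mu^+,\tag{1}$$
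where
$$\theta\triangleq\frac{(1-\mu)(e^\epsilon-1)}{1+(1-\mu)(e^\epsilon-1)}\in(0,1),\qquad \mu^+\triangleq\frac{\mu e^\epsilon}{\mu e^\epsilon+1-\mu}>\mu .$$

**Definition 2 (Utility).** A *dataset* is an interval $\mathcal D=[-n_\ell,n_r]$ of $n$ indices with $0\le n_\ell\le n_r$. Records outside it are never released. The utility is $\frac1n\sum_{t\in\mathcal D}\Pr(Y_t=X_t)$, and $\nu^\star$ is its supremum over $\epsilon$-private local redaction mechanisms. For an infinite stream, the *sustained utility* is
$$\nu_\infty\triangleq\liminf_{n\to\infty}\ \inf_{s\in\mathbb Z}\ \frac1n\sum_{t=s+1}^{s+n}\Pr(Y_t=X_t),$$
and $\nu_\infty^\star$ is the corresponding supremum.

Fix a finite set $\mathcal A\supseteq\mathcal F$ and put $C_{\mathcal A}\triangleq1/\min_{a\in\mathcal A}\pi(a)$. A *visit* is an index $t$ with $X_t\in\mathcal A$. For an interval $J$, define
$$N_J\triangleq\{X_t\notin\mathcal A\ \ \forall t\in J\}\ \subseteq\ E_J\triangleq\{Y_t\notin\mathcal A\ \ \forall t\in J\}.$$
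Let $G_{\mathcal A}(k)\triangleq\Pr(N_{[1,k]})$ and $G\triangleq G_{\mathcal F}$. For $a\in\mathcal A$, let
$$H_a(k)\triangleq\Pr(N_{[1,k]},X_{k+1}=a),\qquad H(k)\triangleq\sum_{a\in\mathcal A}H_a(k).$$
By stationarity, each $H_a$ is nonincreasing, and
$$H(k)=G_{\mathcal A}(k)-G_{\mathcal A}(k+1)=\Pr(X_0\in\mathcal A,N_{[1,k]}).$$
Since $P^k(a,b)\to\pi(b)$, we also have
$$\max_{a\in\mathcal A}\left|\Pr(S=1\mid X_u=a)-\mu\right|\to0\quad\text{as }|u|\to\infty.\tag{2}$$

**Definition 3 (Tails).**

- The chain is *geometrically ergodic* if $G_{\mathcal A}$ decays exponentially for some finite $\mathcal A$, and hence for its supersets. This agrees with the usual notion [12, Ch. 15].
- It has *tail index* $\kappa\in(0,\infty)$ if $G(ck)/G(k)\to c^{-\kappa}$ for every $c>0$.
- A chain with a tail index has *regular entrances* if every finite set lies in a finite $\mathcal A\supseteq\mathcal F$ for which $H_a(k)/H(k)$ converges for all $a\in\mathcal A$.

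The last condition is automatic for chains on $\{0,1,\dots\}$ that decrease only by unit steps, or only by resets to $0$. Such chains enter $[0,M]$ through a single state.

## III. Main Results

Our first result characterizes the chains whose records can be released at a positive sustained rate.

**Theorem 1.** *For every $0<\epsilon<\infty$,*
$$\nu^\star_\infty=\begin{cases}1&\text{if the chain is geometrically ergodic,}\\0&\text{otherwise.}\end{cases}$$
*In the first case, also $\nu^\star\to1$ as $n\to\infty$.*

The mechanism is constructed in Section IV, and the converse is proved in Appendix A. The data-independent baseline, in contrast, often releases nothing.

**Proposition 1.** *Suppose that (a) $\mathcal X$ is infinite and each state has finitely many successors and predecessors, or (b) $G$ does not decay exponentially. Then every $\epsilon$-private data-independent mechanism redacts all records.*

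*Proof.* Suppose $q_t<1$. As in [1, Lemma 1], applying (1) to $\{Y_t=x\}$ gives $\Pr(X_0\in\mathcal F\mid X_t=x)\ge c\triangleq\mu(1-\theta)$ for all $x$. In particular, $t\ne0$. Under (a), this probability vanishes for all but finitely many $x$, a contradiction. The Markov property along the indices $-t,-2t,\dots,-jt$ gives $G(j|t|)\le(1-c)^j$, which contradicts (b). ∎

The gap persists for the standard model of real-valued time series (Appendix D).

**Proposition 2.** *Let $(X_t)$ be a stationary Gauss–Markov process with standard normal marginals and correlation $0<|\varrho|<1$, and let $S=\mathbb 1(X_0>0)$. Then $\epsilon$-private data-independent mechanisms release nothing, whereas $\nu_\infty^\star=1$.*

With heavy tails, a mechanism that knows where the dataset ends can still release a positive fraction. The next theorem determines it (Appendices B and C).

**Theorem 2.** *Suppose the chain has tail index $\kappa$. As $n\to\infty$, uniformly in $n_\ell\le n_r$,*
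$$\nu^\star\le\frac{n_r}{n}\left(\frac{(1-\mu)(e^\epsilon-1)}{1+(1-\mu)(e^\epsilon-1)}\right)^{1/\kappa}+o(1).\tag{3}$$
*If the chain has regular entrances, then (3) holds with equality.*

The asymptotically optimal mechanism erases the whole shorter side. Splitting the budget between the two sides, as is done in [1], brings no first-order gain at any finite $\epsilon$.

The formula also applies to binary records whose Markov correlation is replaced by a renewal correlation (Appendix D).

**Corollary 1.** *Let $B_t\in\{0,1\}$ indicate the renewals of a stationary aperiodic renewal process whose gap tail $\Pr(L>k)$ is regularly varying of index $-\kappa-1$, with $\kappa>0$. Let the records be $B_t$, with $S=B_0$ and $\mu=1/\mathbb E[L]$. Then the optimal local redaction utility is $\frac{n_r}{n}\theta^{1/\kappa}+o(1)$, and a redaction window attains it.*

*The optimum is unchanged if users may apply arbitrary independent finite-output channels $W_t$, with utility $\frac1n\sum_t\|W_t(\cdot|0)-W_t(\cdot|1)\|_{\mathrm{TV}}$.*

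**Example 1.** Consider a queue that grows by one with probability $\alpha\in(0,1/2)$ and otherwise shrinks by one, unless it is empty. The secret is whether it is empty at time $0$. Any value $X_t>|t|$ proves that $S=0$, so no record can be released unconditionally. The chain is geometrically ergodic, so Theorem 1 nevertheless gives utility tending to 1.

Now let $X_t$ be the time since the last renewal, where $\Pr(L>k)=24/((k+2)(k+3)(k+4))$. Take $\mathcal F=\{0\}$, $n_\ell=0$, and $\epsilon=\log3$. Then $G(k)=6/((k+2)(k+3))$, $\kappa=2$, and $\mu=\theta=1/2$. Suppose the analyst learns that the last $cn$ records contain no renewal. This gap also covers time $0$ with probability about $G(n)/G(cn)\approx c^2$. The posterior of $S=1$ then falls to about $\mu(1-c^2)$, and (1) requires $c\le1/\sqrt2$. Theorem 2 shows that $1/\sqrt2$ is the limiting optimum over all local redaction mechanisms.

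## IV. Threshold-and-Pause Mechanisms

A *Threshold-and-Pause* (TP) mechanism is specified by a finite set $\mathcal A\supseteq\mathcal F$, a probability $\eta\in(0,1)$, and integers $m\ge1$ and $w,T\ge0$. Let $\Lambda\triangleq m+w$. An index is *open* if it lies in $i\Lambda+[1,m]$ for some $i\in\mathbb Z$. The remaining indices form the *pauses*. The *base pattern* is
$$q_t(x)=\begin{cases}\eta&t\text{ open and }x\in\mathcal A,\\1&\text{otherwise.}\end{cases}$$
The TP mechanism follows this pattern and additionally erases $[-T,T]$.

### A. Privacy and utility

The sustained utility is
$$\nu_\infty=\frac{m}{m+w}(1-\eta)\pi(\mathcal A).\tag{4}$$
For privacy, we compare the probability of a long excursion outside $\mathcal A$ with that of a long run of erasures. For $a,b\in\mathcal A$ and $s<t$, define under the base pattern
$$K_{ab}(t-s)\triangleq\Pr(N_{(s,t)},X_t=b\mid X_s=a),$$
$$Z_{ab}(s,t)\triangleq\Pr(E_{(s,t)},X_t=b\mid X_s=a).$$

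**Lemma 1.** *Suppose there are $C<\infty$ and $\lambda\in(0,1)$ such that*
$$K_{ab}(t-s)\le C\lambda^{t-s}Z_{ab}(s,t)\quad\text{for all }a,b\in\mathcal A,\ s<t.\tag{5}$$
*Then the TP mechanism is $\epsilon$-private for all sufficiently large $T$.*

*Proof.* Restrict attention to the outputs on a finite interval by erasing all others. Additional erasures only increase $Z_{ab}$, so (5) remains true. Fix an output $\mathbf y$ of positive probability.

We first bound the posterior probability that $s<t$ are consecutive visits. It is zero if $\mathbf y$ contains a release in $(s,t)$. Otherwise, given $X_s$ and $X_t$, the pairs $(X_i,Y_i)_{s<i<t}$ are independent of all other outputs. Hence
$$\Pr(N_{(s,t)}\mid\mathbf y,X_s=a,X_t=b)=\frac{K_{ab}(t-s)}{Z_{ab}(s,t)}\le C\lambda^{t-s}.\tag{6}$$
By recurrence, a finite interval $I$ without visits lies between two consecutive visits. Their distance is some $k>|I|$, and there are at most $k$ possible positions for each $k$. Thus
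$$\Pr(N_I\mid\mathbf y)\le h(|I|),\qquad h(\ell)\triangleq C\sum_{k>\ell}k\lambda^k\to0 .$$

Next, uniformly in $a,b\in\mathcal A$ as $u,v\to\infty$,
$$\Pr(S=1\mid X_{-v}=a,X_u=b)=\sum_{x\in\mathcal F}\frac{P^v(a,x)P^u(x,b)}{P^{u+v}(a,b)}\to\mu.\tag{7}$$
Given $\xi>0$, choose $u_0\ge1$ such that the error in (7) is at most $\xi$ for $u,v\ge u_0$.

Suppose that both $[-T,-u_0]$ and $[u_0,T]$ contain visits. Condition on the first visit $-v$ in the former, the last visit $u$ in the latter, and the states at these visits. Neither this conditioning nor the output involves the records in $(-v,u)$. The posterior of $S=1$ is therefore given by (7). It follows that
$$|\Pr(S=1\mid\mathbf y)-\mu|\le\xi+2h(T-u_0+1).$$
This bound does not depend on $\mathbf y$ or on the observed interval. It implies (1) for small $\xi$ and large $T$. ∎

### B. Mechanism design

Cover erasures alone give $Z_{ab}(s,s+k)\ge\eta^kP^k(a,b)$. This is too weak when excursion probabilities decay more slowly than $\eta^k$. The pauses supply another explanation for a run of erasures: the chain makes one excursion per open block and returns unseen during each pause.

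**Lemma 2.** *If $G_{\mathcal A}$ decays exponentially, then for every $\eta\in(0,1)$ there are $m$ and $w\le\eta m$ for which (5) holds.*

*Proof.* Let $\gamma\triangleq\max_{a,b}\limsup_kK_{ab}(k)^{1/k}$. Since $K_{ab}(k)\le C_{\mathcal A}G_{\mathcal A}(k-1)$, we have $\gamma<1$. It suffices to find $\rho>\gamma$ and $c>0$ such that
$$Z_{ab}(s,s+k)\ge c\rho^k\tag{8}$$
for all $a,b,s$ and all large $k$. Indeed, (5) then holds for any $\lambda\in(\gamma/\rho,1)$ and a large enough $C$, where small $k$ are covered by $K_{ab}\le Z_{ab}$.

If $\gamma<\eta$, take $m=1$, $w=0$, and $\rho=\eta$.

Otherwise $\gamma>0$. Let $a^*,b^*$ attain the maximum, set $w=\lfloor\eta m\rfloor$, and for $m\ge1/\eta$ define $\rho\le1$ by
$$\rho^{\Lambda}=K_{a^*b^*}(m+1)\,P^{w-1}(b^*,a^*).$$
Starting from $X_{i\Lambda}=a^*$, this is the probability of avoiding $\mathcal A$ during the open block, entering at $b^*$, and reaching $X_{(i+1)\Lambda}=a^*$. Nothing is released along such a path. Along a subsequence of $m$ attaining the limit superior,
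$$\rho\to\gamma^{1/(1+\eta)}>\gamma .$$
Fix $m$ with $\rho>\gamma$.

Choose $j\ge1$ and $c_0>0$ with $P^i(a,b)\ge c_0$ for all $i\ge j$ and $a,b\in\mathcal A$. For $k\ge2(j+\Lambda)$, let $s'\le t'$ be the first and last multiples of $\Lambda$ in $[s+j,s+k-j]$. Consider paths that go from $a$ to $a^*$ during $[s,s']$, follow the pattern above during $[s',t']$, and then go to $b$. Each end piece has between $j$ and $j+\Lambda$ steps, and each record is erased with probability at least $\eta$. This proves (8) with $c=(c_0\eta^{j+\Lambda})^2$. ∎

For a geometrically ergodic chain, choose $\mathcal A$ so large that $\pi(\mathcal A)\ge1-\eta$ and $G_{\mathcal A}$ decays exponentially. Lemmas 1 and 2 give an $\epsilon$-private mechanism, and (4) gives $\nu_\infty\ge(1-\eta)^3$. Its restriction to any dataset is also private. Letting $\eta\to0$ proves the positive statements of Theorem 1.

## V. Discussion and Conclusion

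The medium region of [1] can account for the entire utility. It does so whenever the chain is geometrically ergodic and Proposition 1 applies.

The loss under heavy tails is caused by locality. To see this, take $n_\ell=0$ and adapt the random window of [6], [7]. Let $f_t(x)=\min_s\Pr(X_t=x\mid S=s)$, so that $f_0=0$ and $f_t\ge f_{t-1}P$. If releasing has not started before $t\ge1$, and $(S,X_t)=(s,x)$, release everything from $t$ on with probability
$$\frac{f_t(x)-(f_{t-1}P)(x)}{\Pr(X_t=x\mid S=s)-(f_{t-1}P)(x)}.$$
By induction, the starting time and state have law $f_t-f_{t-1}P$ under both secrets. Privacy is therefore perfect, and $\Pr(Y_t=X_t)=\sum_xf_t(x)\to1$. For a chain with tail index $\kappa$ and regular entrances, data-independent, local, and sequential redaction thus have the three distinct limiting utilities
$$0<\theta^{1/\kappa}<1.$$

We have not determined $\nu^\star$ for intermediate tails, such as stretched exponentials, or without regular entrances. The converse in Theorem 1 concerns utility sustained in every long stretch, and it does not cover streams with ever longer pauses.

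## Appendix

### A. Converse of Theorem 1

Suppose an $\epsilon$-private mechanism has $\nu_\infty>0$. Choose a finite $\mathcal A\supseteq\mathcal F$ with $\pi(\mathcal A)\ge1-\nu_\infty/4$. We show that $G_{\mathcal A}$ decays exponentially.

For some $m_0$, every interval of $m_0$ indices contains a $t$ with $\Pr(Y_t=X_t)\ge\nu_\infty/2$, and hence $\Pr(Y_t\in\mathcal A)\ge\nu_\infty/4$. Choose $j$ with $P^i(a,b)\ge\pi(b)/2$ for all $i\ge j$ and $a,b\in\mathcal A$. With $m=j+m_0$ and $c=\nu_\infty/8$, we obtain
$$\Pr(E_{(s,s+m]}\mid X_s=a)\le1-c\quad\text{for all }s\text{ and }a\in\mathcal A.$$
For $t\ge0$, define $D(t)\triangleq\Pr(E_{[1,t]})\ge G_{\mathcal A}(t)$ and $v(t)\triangleq\Pr(E_{[1,t]},X_t\in\mathcal A)$. The Markov property gives
$$c\,v(s)\le D(s)-D(s+m).\tag{9}$$
If $S=1$, then $0$ is a visit. Using (1) and splitting according to the last visit in $[0,t]$ yields
$$\mu(1-\theta)D(t)\le\Pr(S=1,E_{[1,t]})\le C_{\mathcal A}\sum_{s=0}^tv(s)H(t-s).\tag{10}$$

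Fix $n$ and let $\Phi(z)\triangleq\sum_{t=0}^nz^tD(t)$ for $z\ge1$. For any sequence $0\le f\le D$, summation by parts gives
$$\sum_{t=0}^nz^t\big(f(t)-f(t+1)\big)\le1+(z-1)\Phi(z).$$
Apply this to $f=G_{\mathcal A}$, whose differences are $H$, and to $f=D(\cdot+i)$ for $0\le i<m$. Multiplying (10) by $z^t$, summing, and using (9) gives
$$\Phi(z)\le C\big(1+(z-1)\Phi(z)\big)^2,\qquad C\triangleq\frac{mC_{\mathcal A}}{c\mu(1-\theta)}.$$
In particular, $\Phi(1)\le C$. For $1\le z\le z_0\triangleq1+1/(8C)$, the value $\Phi(z)=4C$ is impossible, since the right side would be at most $9C/4$. By continuity, $\Phi(z_0)<4C$. As $n$ is arbitrary, $G_{\mathcal A}(t)\le4Cz_0^{-t}$ for all $t$. ∎

### B. Upper bound in Theorem 2

Assume tail index $\kappa$ and fix a finite $\mathcal A\supseteq\mathcal F$. We use two standard facts [13, Ch. 1]: the convergence $G(ck)/G(k)\to c^{-\kappa}$ is locally uniform in $c>0$, and $G(k)=k^{-\kappa+o(1)}$.

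Let $U$ and $V$ be events determined by the records and outputs to the left and to the right of an interval $I$, respectively. Then
$$\Pr(U\cap V\cap N_I^{\,c})\le C_{\mathcal A}\Pr(U)\Pr(V).\tag{11}$$
To see this, split according to the first visit $u\in I$ and its state $a$, and use $\Pr(V\mid X_u=a)\le\Pr(V)/\pi(a)$.

Let $\psi(R)$ be the supremum of $\Pr(E_J)$ over all finite intervals $J$ and all local redaction mechanisms with $\sum_{t\in J}\Pr(Y_t\in\mathcal A)\ge R$.

**Lemma 3.** *We have $G_{\mathcal A}(k)\sim G(k)$, $H(k)\sim\kappa G(k)/k$, and $\psi(R)=O(G(R))$.*

*Proof.* Clearly $G_{\mathcal A}\le G$. By (11), $G(k+2j)\le G_{\mathcal A}(k)+C_{\mathcal A}G(j)^2$. Taking $j=\lceil k^{0.8}\rceil$ proves the first claim.

Since $H$ is nonincreasing,
$$G_{\mathcal A}(k)-G_{\mathcal A}(k+j)\le jH(k)\le G_{\mathcal A}(k-j)-G_{\mathcal A}(k).$$
Taking $j=\lfloor\xi k\rfloor$ and letting first $k\to\infty$ and then $\xi\to0$ proves the second claim.

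For the third, we first show $\psi(R)\to0$. Put $r_t=\Pr(Y_t\in\mathcal A)$ and $Q=\sum_{t\in J}\mathbb 1(Y_t\in\mathcal A)$. Given $\xi>0$, choose $j$ with $P^i(a,b)\le(1+\xi)\pi(b)$ for all $i\ge j$ and $a,b\in\mathcal A$. Then $\Pr(Y_s,Y_t\in\mathcal A)$ is at most $(1+\xi)r_sr_t$ if $|s-t|\ge j$, and at most $r_s$ otherwise. Hence $\operatorname{Var}Q\le2j\,\mathbb EQ+\xi(\mathbb EQ)^2$. Chebyshev's inequality gives $\psi(R)\le2j/R+\xi$.

Now let $R\ge2$ be an integer and $\sum_Jr_t\ge4R$. Remove the shortest prefix and the shortest suffix of $J$ on which $r_t$ sums to at least $R$. The remaining sum exceeds $2R-2\ge R$, so at least $R$ indices remain. By (11),
$$\psi(4R)\le G(R)+C_{\mathcal A}\psi(R)^2.$$
Set $x_i=\psi(4^i)/G(4^i)$ and $C=\sup_iG(4^i)/G(4^{i+1})<\infty$. For large $i$,
$$x_{i+1}\le C+CC_{\mathcal A}\psi(4^i)x_i\le C+x_i/2.$$
Thus $(x_i)$ is bounded, and the monotonicity of $\psi$ and $G$ completes the proof. ∎

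**Lemma 4.** *Fix $\zeta>0$ and $c>\theta^{1/\kappa}$, and let $n$ be sufficiently large. Suppose a local redaction mechanism satisfies*
$$\Pr(S=1,E_J)\ge\mu(1-\theta)\Pr(E_J)\quad\text{for all intervals }J\subseteq\mathcal D.\tag{12}$$
*Then fewer than $cn_r$ indices $t\in\mathcal D$ have $\Pr(Y_t\in\mathcal A)\ge\zeta$.*

*Proof.* Suppose that, along a sequence with $n\to\infty$, there are at least $cn_r$ such indices. Recall that $n_r\ge(n-1)/2$. Cut $\mathcal D$ into blocks of length $\lceil n^{0.9}\rceil$, the last possibly shorter. Call a block *active* if it contains at least $n^{0.8}$ of these indices. The inactive blocks together contain $o(n)$ of them.

Let $J$ extend from the first to the last active block, and let $I$ be $J$ without these two blocks. Then $|J|\ge cn_r-o(n)$ and $|I|=|J|-o(n)$. By (11) and Lemma 3,
$$\Pr(E_J\setminus N_I)\le C_{\mathcal A}\psi(\zeta n^{0.8})^2\le n^{-1.6\kappa+o(1)}=o(G(n)).$$
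Since $N_J\subseteq E_J$, condition (12) implies
$$\mu(1-\theta)G(|I|)\le\Pr(S=1,N_I)+o(G(n)).\tag{13}$$
If $0\in I$, the probability on the right is zero, a contradiction.

Suppose $I=[t_1,t_2]$ with $t_1\ge1$. If $S=1$, the last visit $\sigma$ before $t_1$ lies in $[0,t_1)$. We have
$$\Pr(\sigma=u,N_I)=H(t_2-u)\le H(|I|)=o(G(n)).$$
Given $\xi>0$, (2) and the Markov property provide a constant $u_0$ with $\Pr(S=1\mid\sigma=u,N_I)\le\mu+\xi$ for $u\ge u_0$. Summing over $u$ gives
$$\Pr(S=1,N_I)\le(\mu+\xi)\big(G_{\mathcal A}(|I|)-G_{\mathcal A}(t_2+1)\big)+u_0H(|I|).$$
Since $t_2\le n_r$ and $\xi$ is arbitrary,
$$\Pr(S=1,N_I)\le\mu\big(G(|I|)-G(n_r)\big)+o(G(n)).$$
If $I$ lies to the left of $0$, the same bound follows by using the first visit after $I$ and $n_\ell\le n_r$. Substituting into (13) yields
$$G(n_r)\le\theta G(|I|)+o(G(n))\le\big(\theta c^{-\kappa}+o(1)\big)G(n_r).$$
This contradicts $\theta c^{-\kappa}<1$. ∎

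Every $\epsilon$-private mechanism satisfies (12). For large $n$, its utility is therefore at most $cn_r/n+\zeta+1-\pi(\mathcal A)$. Since $c>\theta^{1/\kappa}$, $\zeta$, and $\mathcal A$ are arbitrary, (3) follows. ∎

### C. Achievability in Theorem 2

Fix $0<c<\theta^{1/\kappa}$, $\eta\in(0,1)$, and a finite $\mathcal A\supseteq\mathcal F$ for which the limits $e_a=\lim_kH_a(k)/H(k)$ exist. Let $T=\lceil(1-c)n_r\rceil$. Set $q_t(x)=\eta$ for $T<t\le n_r$ and $x\in\mathcal A$, and erase everything else. With $r=(1-\eta)\pi(\mathcal A)$, the utility is $rcn_r/n+o(1)$. Since $r$ can be arbitrarily close to 1, it remains to prove privacy for large $n$.

By the Markov property, outputs after the first release do not change the posterior. It thus suffices to consider the event that nothing is released, and the events that the first release is $Y_t=y$. Fix $\xi\in(0,\mu)$ and choose $u_0$ such that the error in (2) is at most $\xi$ for $u\ge u_0$. We claim that, uniformly over these events $O$,
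$$\Pr(N_{[0,T]}\mid O)\le c^\kappa+o(1),\qquad\Pr(N_{[u_0,T]}\setminus N_{[0,T]}\mid O)=o(1).\tag{14}$$
On $N_{[0,T]}$ we have $S=0$. Outside $N_{[u_0,T]}$, conditioning on the last visit in $[u_0,T]$ and its state puts the posterior within $\xi$ of $\mu$. Therefore (14) gives
$$(\mu-\xi)(1-c^\kappa)-o(1)\le\Pr(S=1\mid O)\le\mu+\xi+o(1),$$
which implies (1) for small $\xi$. We now prove (14).

*Case 1: Nothing is released.* Here $\Pr(O)\ge G_{\mathcal A}(n_r-T)\sim c^{-\kappa}G(n_r)$. For $u\in\{0,u_0\}$, splitting according to the first visit after $T$ gives
$$0\le\Pr(O\cap N_{[u,T]})-G_{\mathcal A}(n_r+1-u)\le H(T+1-u)\,C_{\mathcal A}\sum_{j=0}^{n_r}\psi(jr).$$
By Lemma 3, the right side is $O(G(n)/n)\cdot o(n)$. Hence $\Pr(O\cap N_{[u,T]})\sim G(n_r)$ for both values of $u$, and (14) follows.

*Case 2: The first release is $Y_t=y$.* Given $X_s=a$ with $T<s\le t$, let $\phi_a(t-s)$ be the probability that the first release from $s$ on is $Y_t=y$. The rule is constant on $(T,n_r]$, so this depends on $s,t$ only through $t-s$, and $\sum_j\phi_a(j)\le1$. For $0\le u\le T+1$,
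$$\Pr(O\cap N_{[u,T]})=\sum_{s=T+1}^t\sum_{a\in\mathcal A}H_a(s-u)\phi_a(t-s),\tag{15}$$
where $u=T+1$ gives $\Pr(O)$. Uniformly in $T<s\le n_r$, Lemma 3 yields
$$H_a(s-u)=e_aH(s)+o(H(n))\quad\text{for }u\in\{0,u_0\},$$
$$H_a(s-T-1)\ge H_a(cs)=c^{-\kappa-1}e_aH(s)+o(H(n)).$$
Substituting into (15) gives
$$\Pr(O\cap N_{[0,T]})\le c^{\kappa+1}\Pr(O)+o(H(n)),$$
$$\Pr(O\cap N_{[u_0,T]})-\Pr(O\cap N_{[0,T]})=o(H(n)).$$

It remains to show that $\Pr(O)=\Omega(H(n))$. Choose $a$ with $e_a>0$, and $j$ with $P^j(a,y)>0$ for all $y\in\mathcal A$. If $t-j>T$, the term $s=t-j$ in (15) gives $\Pr(O)\ge H_a(n)P^j(a,y)\eta^j(1-\eta)$. Otherwise, $\Pr(O)\ge\pi(y)\eta^j(1-\eta)$. This proves (14). ∎

### D. Gauss–Markov and binary renewal records

*Proof of Proposition 2.* For each $t$, $\Pr(S=1\mid X_t=x)$ tends to zero as $x\to\infty$ or as $x\to-\infty$. By (1), no data-independent release is private.

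Use a TP mechanism with $\mathcal A=[-M,M]\subset\mathbb R$ and $w=0$. Besides recurrence and the Markov property, the proof of Lemma 1 uses only the bound in (6) and the uniform limit in (7). It applies to almost every output once these two are verified.

The limit holds because, given $X_{-v}=a$ and $X_u=b$, the record $X_0$ is Gaussian with mean tending to 0 and variance tending to 1, uniformly in $a,b\in\mathcal A$.

For the bound, note that $\mathbb E[e^{|X_1|}\mid X_0=x]\le4e^{|\varrho x|}$. For large $M$, this is at most $(\eta/2)e^{|x|}$ whenever $|x|>M$. Iterating gives
$$\Pr(N_{(0,k)}\mid X_0=a)\le4e^M(\eta/2)^{k-2}\qquad(a\in\mathcal A,\ k\ge2).$$
Conditioning also on $X_k=b\in\mathcal A$ costs only a constant factor. Indeed, the one-step density is bounded above, and the $k$-step densities are bounded away from zero on $\mathcal A^2$, uniformly in $k$. Every path produces $E_{(0,k)}$ with probability at least $\eta^{k-1}$. Hence the bound in (6) holds with $\lambda=1/2$.

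The resulting utility $(1-\eta)\pi(\mathcal A)$ can be made arbitrarily close to 1. ∎

*Proof of Corollary 1.* Let $X_t$ be the time since the last renewal, and take $\mathcal A=\mathcal F=\{0\}$, so that $B_t=\mathbb 1(X_t=0)$. Then $G(k)=\mu\sum_{j\ge k}\Pr(L>j)$. By Karamata's theorem on tail sums [13, Ch. 1], the chain has tail index $\kappa$.

Releasing $B_t$ for $T<t\le n_r$ is, up to renaming the outputs, the mechanism of Appendix C with $\eta=0$. That proof uses $\eta>0$ only to bound $\Pr(O)$ from below in Case 2. Here $\Pr(O)=H(t-T-1)\ge H(n)$ directly, so achievability follows.

For the converse, let $d_t=\|W_t(\cdot|0)-W_t(\cdot|1)\|_{\mathrm{TV}}$. For a redaction channel, $d_t\ge\Pr(Y_t=B_t)$, so it suffices to bound $\sum_td_t$. Among outputs with $W_t(y|0)>0$, let $y_t$ minimize $W_t(y|1)/W_t(y|0)$, and call the minimum $\omega_t\le1$. Then
$$1-d_t=\sum_y\min\{W_t(y|0),W_t(y|1)\}\ge\omega_t .$$
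Given the records, the probability of the output $(y_t)_{t\in J}$ is proportional to $\prod_{t\in J}\omega_t^{B_t}$, with $0^0=1$. This product is the conditional probability of $E_J$ under an auxiliary redaction mechanism for $(X_t)$ with $q_t(0)=\omega_t$.

Privacy of the channels thus implies (12) for the auxiliary mechanism. It releases the symbol $0$ at time $t$ with probability $\mu(1-\omega_t)\ge\mu d_t$. By Lemma 4,
$$\sum_td_t\le cn_r+n\zeta/\mu$$
for every $c>\theta^{1/\kappa}$, every $\zeta>0$, and all large $n$. ∎
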